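\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\OO}{\mathrm{O}}

\title{A short proof of the moment matching characterization\\ of normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment matching corrects a Monte Carlo sample so that its mean, or its mean and covariance, take their known values. By a theorem of Liu, the normal distributions are the only distributions with a differentiable density for which this correction never increases the asymptotic variance. We give a short proof which treats both orders of matching and all dimensions at once. For necessity we test only against integrands orthogonal to the matched polynomials, and we need only a continuous density and finite second moments. We also derive Liu's variance formulae for rough integrands, with the relative error improved from $\OO(N^{-1/2})$ to $\OO(N^{-1})$.
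\end{abstract}

\section{Introduction}

A Monte Carlo estimate of $\E[f(X)]$ from $N$ independent samples has variance $\Var[f(X)]/N$, and most variance reduction techniques aim to lower the constant in this expression. Moment matching, proposed by Barraquand \cite{Bar95} for derivatives pricing, is attractive because it uses no information about $f$: the samples are moved by an affine map which makes their first moments exact. The adjusted samples are dependent, however, and the variance may go up as well as down. See \cite{DS98} for the related method of empirical martingale simulation, and \cite{BBG97,Gla04} for general accounts of variance reduction.

Liu \cite[Theorems 2.1 and 2.2]{Liu25} showed that moment matching is asymptotically safe for all integrands exactly when $X$ is normal. That proof, the only one we know, treats the two orders of matching separately. It expands the variance term by term, extracts a quadratic inequality, tests this inequality on sums of approximate point masses, and applies a lemma on semi-definite forms. Uniform distributions and higher dimensions need further arguments. The second order expansion also assumes a finite fourth moment, which the theorem does not.

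This paper gives one argument for all cases. Moment matching acts like the subtraction from $f$ of a polynomial $q$ whose linear coefficient is $\E[\partial f(X)]$. If $X$ is normal, $q$ is an orthogonal projection of $f$, so the variance goes down. For any $X$, if $f$ is orthogonal to the matched polynomials, then the variance goes up unless $q$ is constant. Hence $\E[\partial f(X)]=0$ for all such $f$, and linear algebra makes the gradient of the log-density a polynomial. Liu's two theorems are stated below as Theorem \ref{thm:main}. Proposition \ref{prop:rough} sharpens the accompanying formulae for rough integrands.

The tools are classical. The comparison of moment matching with a control variate by Taylor's formula appears in \cite{BBG97,Gla04}, and Taylor's formula is also the starting point of \cite{Liu25}. In statistics the same linearization describes the effect of estimated parameters, and the orthogonality that we use in the normal case is known for efficient estimators \cite{Pie82,Ran82}. Our lower bound on the variance is an application of H\'ajek's projection \cite{Haj68}. Like \cite{Liu25}, and like many other characterizations of normality \cite{Ley20}, we finish with a differential equation for the density.

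We now fix the notation, following \cite{Liu25}. Let $X$ be a random vector in $\R^n$ with density $p$, with $\E(|X|^2)<\infty$, mean $\mu$ and non-singular covariance matrix $\Sigma$. Let $X(1),X(2),\dots$ be independent copies of $X$, and put
\[
\bar X=\frac1N\sum_{k=1}^N X(k),\qquad
\bar\Sigma=\frac1N\sum_{k=1}^N X(k)X(k)^\T-\bar X\bar X^\T .
\]
The sample size is always large. In particular $N>n$, so that $\bar\Sigma$ is a.s.\ invertible. The gradient $\partial f$ is a row vector, $\partial^2f$ is the Hessian, and $\mathcal P_r$ is the space of polynomials on $\R^n$ of degree at most $r$.

\begin{defn}
For $r\in\{1,2\}$, the \emph{moment matching estimator of order $r$} is
\[
\tilde I_N^{(r)}=\frac1N\sum_{k=1}^N f(\tilde X^{(r)}(k)),
\]
where $\tilde X^{(1)}(k)=X(k)-\bar X+\mu$ and $\tilde X^{(2)}(k)=\Sigma^{1/2}\bar\Sigma^{-1/2}[X(k)-\bar X]+\mu$.
\end{defn}

\begin{defn}\label{def:umm}
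We say that $X$ has the \emph{asymptotic universal moment matching property of order $r$} if, for every smooth $f$ with compact support in the interior of $\mathrm{supp}(p)$, there are numbers $A_N\to1$ such that
\begin{equation}\label{eq:umm}
\Var(\tilde I_N^{(r)})\le\frac{A_N}{N}\,\Var[f(X)].
\end{equation}
For $r=1$ we also require $\lim_{N}N\Var(\tilde I_N^{(1)})<\Var[f(X)]$ for at least one such $f$.
\end{defn}

Both schemes commute with translations, so we assume $\mu=0$ from now on.

\section{Main results}

The following theorem contains Theorems 2.1 and 2.2 of \cite{Liu25}. Its entire proof is in Section \ref{sec:char}.

\begin{thm}\label{thm:main}
Let $r\in\{1,2\}$.

(i) If $X$ is normal, then it has the asymptotic universal moment matching property of order $r$. For every $f\in C_c^\infty(\R^n)$,
\begin{equation}\label{eq:main}
\Var(\tilde I_N^{(r)})=\frac{A_N}{N}\,V_r(f)
\end{equation}
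with $A_N=1+\OO(N^{-1/2})$, where
\begin{equation}\label{eq:V}
\begin{aligned}
V_1(f)&=\Var[f(X)]-\E[\partial f(X)]\,\Sigma\,\E[\partial f(X)]^\T,\\
V_2(f)&=V_1(f)-\tfrac12\tr\big[(\Sigma\,\E[\partial^2f(X)])^2\big].
\end{aligned}
\end{equation}

(ii) If $X$ has the asymptotic universal moment matching property of order $r$, and $p$ is differentiable, or merely continuous, on $\R^n$, then $X$ is normal.
\end{thm}

\begin{rem}
The regularity of $p$ in (ii), here and in \cite{Liu25}, has to hold on all of $\R^n$. Example \ref{ex:trunc} shows that (ii) fails for both orders if $p$ is only assumed smooth in the interior of its support.
\end{rem}

For normal $X$, and smooth $g$ whose derivatives grow at most polynomially, integration by parts gives the familiar identities
\begin{equation}\label{eq:ibp}
\E[Xg(X)]=\Sigma\,\E[\partial g(X)]^\T,\qquad
\E[(XX^\T-\Sigma)g(X)]=\Sigma\,\E[\partial^2g(X)]\,\Sigma .
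\end{equation}
They turn \eqref{eq:V} into
\begin{equation}\label{eq:Vrough}
\begin{aligned}
V_1(f)&=\Var[f(X)]-\E[Xf(X)]^\T\Sigma^{-1}\E[Xf(X)],\\
V_2(f)&=V_1(f)-\tfrac12\tr\big[\big(\E[(\Sigma^{-1}XX^\T-I)f(X)]\big)^2\big],
\end{aligned}
\end{equation}
which we take as the definition of $V_r(f)$ when $f$ is only square integrable.

\begin{prop}\label{prop:rough}
Let $X$ be normal, $r\in\{1,2\}$, and $f$ Lebesgue measurable with $\E[f(X)^2]<\infty$. Then $N\Var(\tilde I_N^{(r)})\to V_r(f)$, and
\begin{equation}\label{eq:uniform}
N\Var(\tilde I_N^{(r)})\le V_r(f)+\frac CN\Var[f(X)],\qquad N\ge 2n+8,
\end{equation}
where $C$ depends only on $n$. If also $\E[|X|^4f(X)^2]<\infty$, then \eqref{eq:main} holds with $A_N=1+\OO(N^{-1})$.
\end{prop}

This contains Propositions 2.1 and 2.2 of \cite{Liu25}, where the relative error is $\OO(N^{-1/2})$ and the case $r=2$ assumes $\E[|X|^8f(X)^2]<\infty$. By \eqref{eq:uniform}, the characterization also holds if the numbers $A_N$ in Definition \ref{def:umm} are required to be independent of $f$. The proposition is proved in Section \ref{sec:rough} and is not used for the theorem.

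\section{Proof of main results: the characterization}\label{sec:char}

Fix $r$ and $f\in C_c^\infty(\R^n)$, and write $\tilde I_N=\tilde I_N^{(r)}$. We regard the estimator as a function of the error $\theta$ in the sample moments. For $r=2$ let $\theta=(m,S)$, with $m$ a vector and $S$ a symmetric matrix, and set
\[
T(x)=(x,\;xx^\T-\Sigma),\qquad
F(\theta,x)=f\big(\Sigma^{1/2}(\Sigma+S-mm^\T)^{-1/2}(x-m)\big),
\]
the latter whenever $\Sigma+S-mm^\T$ is positive definite. For $r=1$ let $\theta=m$, $T(x)=x$ and $F(\theta,x)=f(x-m)$. In both cases $\E[T(X)]=0$ and
\[
\tilde I_N=\frac1N\sum_{k=1}^NF(\bar T,X(k)),\qquad \bar T=\frac1N\sum_{k=1}^NT(X(k)).
\]
Let $B$ be a small closed ball centered at $\theta=0$. On $B\times\R^n$ the function $F$ is smooth and vanishes for large $|x|$, so its derivatives are bounded there.

Let $D(x)=\partial_\theta F(0,x)$. By the chain rule,
\begin{equation}\label{eq:D}
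D(x)\theta=\partial f(x)(L_Sx-m),\qquad L_S=\frac{d}{dt}\Big|_{t=0}\Sigma^{1/2}(\Sigma+tS)^{-1/2},
\end{equation}
where $S=0$ if $r=1$. Define $q(x)=-\E[D(X)]\,T(x)$. Then
\begin{equation}\label{eq:q}
q\in\mathcal P_r,\qquad \partial q(0)=\E[\partial f(X)].
\end{equation}

\begin{lem}\label{lem:lin}
(i) If $\E(|X|^{4r})<\infty$, then $N\Var(\tilde I_N)=\Var[(f-q)(X)]+\OO(N^{-1/2})$.

(ii) In all cases, $\liminf_N N\Var(\tilde I_N)\ge\Var[(f-q)(X)]$, where the right side may be infinite.
\end{lem}

\begin{proof}
(i) Wherever $F$ is defined, $|F(\theta,x)-f(x)-D(x)\theta|\le C|\theta|^2$. For $\theta\in B$ this is Taylor's formula, and for $\theta\notin B$ it holds because $f$ and $D$ are bounded. With $\bar D=N^{-1}\sum_kD(X(k))$, averaging over the sample gives
\[
\Big|\tilde I_N-\frac1N\sum_{k=1}^N(f-q)(X(k))\Big|\le\big|\bar D-\E[D(X)]\big|\,|\bar T|+C|\bar T|^2 .
\]
Both $\bar D-\E[D(X)]$ and $\bar T$ are means of centered i.i.d.\ vectors with finite fourth moments, so their $L^4$ norms are $\OO(N^{-1/2})$. The right side is therefore $\OO(N^{-1})$ in $L^2$. Hence the standard deviation of $\tilde I_N$ is $N^{-1/2}\Var[(f-q)(X)]^{1/2}+\OO(N^{-1})$, as claimed.

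(ii) Take a smooth function $0\le\chi(\theta)\le1$, supported in the interior of $B$ and equal to $1$ near $0$. Let $c_N=\E(\tilde I_N)$ and $G_N(\theta,x)=\chi(\theta)[F(\theta,x)-c_N]$, extended by zero to all $\theta$. Since $|c_N|\le\sup|f|$, the function $G_N$ and its first two $\theta$-derivatives are bounded uniformly in $N,\theta,x$. Put
\[
W=\sum_{k=1}^NG_N(\bar T,X(k))=N\chi(\bar T)(\tilde I_N-c_N),\qquad h_N(x)=\E[W\mid X(1)=x].
\]
The projection of $W$ onto the centered functions of $X(k)$ is $h_N(X(k))-\E(W)$. These $N$ subspaces of $L^2$ are orthogonal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\Var[h_N(X)]\le N^{-1}\E(W^2)\le N\Var(\tilde I_N).
\end{equation}

Fix $x$. When $X(1)=x$ we have $\bar T=\tau+T(x)/N$, where $\tau=N^{-1}\sum_{k=2}^NT(X(k))$. Expanding each term of $W$ at $\tau$ and taking expectations,
\[
h_N(x)=b_N+\E[G_N(\tau,x)+c_N]+\frac{N-1}{N}\,\E[\partial_\theta G_N(\tau,X(2))]\,T(x)+\OO(N^{-1}),
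\]
where $b_N=(N-1)\E[G_N(\tau,X(2))]-c_N$ does not depend on $x$. By the law of large numbers $\tau\to0$ a.s., so bounded convergence gives
\[
h_N(x)-b_N\to f(x)+\E[D(X)]\,T(x)=(f-q)(x).
\]
Now apply Fatou's lemma to $\Var[h_N(X)]=\frac12\E[(h_N(X(1))-h_N(X(2)))^2]$ and use \eqref{eq:bessel}.
\end{proof}

Each half of the theorem follows from the corresponding half of the lemma and Pythagoras' theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $a=\E[\partial f(X)]$. Let $H=\E[\partial^2f(X)]$ if $r=2$, and $H=0$ if $r=1$. The matrix $R_t=\Sigma^{1/2}(\Sigma+tS)^{-1/2}$ satisfies $R_t(\Sigma+tS)R_t^\T=\Sigma$, so $L_S\Sigma+\Sigma L_S^\T=-S$. By \eqref{eq:ibp} and the symmetry of $H$,
\[
\E[\partial f(X)L_SX]=\tr(L_S\Sigma H)=-\tfrac12\tr(HS).
\]
Thus \eqref{eq:D} gives $q(x)=ax+\frac12\tr[H(xx^\T-\Sigma)]$. Consequently $\E[\partial^j(f-q)(X)]=0$ for $1\le j\le r$, and by \eqref{eq:ibp} the variable $(f-q)(X)$ is orthogonal to $T(X)$, hence to $q(X)$. As $\E[q(X)]=0$, we obtain, using \eqref{eq:ibp} once more,
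\begin{align*}
\Var[(f-q)(X)]&=\Var[f(X)]-\E[q(X)f(X)]\\
&=\Var[f(X)]-a\Sigma a^\T-\tfrac12\tr[(\Sigma H)^2]=V_r(f).
\end{align*}
If $f\ne0$, then $f$ is not a polynomial, so $V_r(f)>0$ and Lemma \ref{lem:lin}(i) yields \eqref{eq:main}. The case $f=0$ is trivial. Since $V_r(f)\le\Var[f(X)]$, we have \eqref{eq:umm}. Finally, $V_1(f)<\Var[f(X)]$ whenever $\E[Xf(X)]\neq0$, for instance when $f$ is $x_1$ times a non-negative bump function.

(ii) Let $U$ be the open set $\{p>0\}$. Suppose that $f\in C_c^\infty(U)$ satisfies $\E[f(X)s(X)]=0$ for all $s\in\mathcal P_r$. By \eqref{eq:q}, Lemma \ref{lem:lin}(ii) and \eqref{eq:umm},
\[
\Var[f(X)]+\Var[q(X)]=\Var[(f-q)(X)]\le\Var[f(X)].
\]
So the polynomial $q$ is constant, and $\E[\partial f(X)]=\partial q(0)=0$.

A linear functional which vanishes on the common kernel of finitely many linear functionals is a linear combination of them. Hence there are $s_1,\dots,s_n\in\mathcal P_r$ such that
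\[
\E[\partial_if(X)]=\E[f(X)s_i(X)]\qquad\text{for all }f\in C_c^\infty(U).
\]
This says that $\partial_ip=-s_ip$ weakly on $U$. Since $p$ and $s_ip$ are continuous, $p$ is $C^1$ on $U$ and the equation holds pointwise. For $x_0\in U$ and $v\in\R^n$ it gives
\[
p(x_0+tv)=p(x_0)\exp\Big(-\int_0^t\sum_{i=1}^nv_is_i(x_0+uv)\,du\Big)
\]
up to the first $t>0$ at which $p(x_0+tv)=0$. There is no such $t$, because both sides are continuous and the right side never vanishes. Taking $t=1$, we find that $p=e^Q$ on all of $\R^n$, with $Q$ a polynomial of degree at most $r+1\le3$.

A non-zero cubic form is odd, hence positive on an open set of directions. If $Q$ had degree three, $p$ would tend to infinity along these directions, contradicting $\int p=1$. So $Q$ has degree at most two. Integrability forces its quadratic part to be negative definite, and $X$ is normal.
\end{proof}

\begin{example}\label{ex:trunc}
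Let $X$ be a standard normal variable conditioned on $\alpha\le|X|\le2$. Its variance is less than $1$ for $\alpha=0$ and greater than $1$ for $\alpha=1$, so we can choose $\alpha$ with $\E(X^2)=1$. Then $\E(X^4)\le4$ and the odd moments vanish. Let $f$ be smooth with compact support in $\{\alpha<|x|<2\}$. Integration by parts gives
\[
a:=\E[f'(X)]=\E[Xf(X)],\qquad b:=\E[Xf'(X)]=\E[(X^2-1)f(X)].
\]
Here $q(x)=ax$ for $r=1$, and $q(x)=ax+\frac b2(x^2-1)$ for $r=2$. By Lemma \ref{lem:lin}(i), the limits of $N\Var(\tilde I_N^{(r)})$ are, respectively,
\[
\Var[f(X)]-a^2\qquad\text{and}\qquad\Var[f(X)]-a^2-\tfrac14b^2[5-\E(X^4)].
\]
Thus $X$ has the asymptotic universal moment matching property of both orders. Its density is smooth in the interior of its support, but $X$ is not normal.
\end{example}

\section{Proof of main results: rough integrands}\label{sec:rough}

Let $X$ be normal, $N\ge2n+8$, and $Z(k)=\Sigma^{-1/2}\tilde X^{(r)}(k)$. As in \cite{Liu25}, we reduce the variance to two samples and change the measure. The computation is short because the joint density of two matched samples is explicit. For $x,y\in\R^n$, let $\lambda_1,\lambda_2\ge0$ be the eigenvalues of the Gram matrix
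\[
M=\begin{pmatrix}1+|x|^2&1+x^\T y\\ 1+x^\T y&1+|y|^2\end{pmatrix}.
\]

\begin{lem}\label{lem:pair}
With respect to the standard normal distribution on $\R^{2n}$, the pair $(Z(1),Z(2))$ has density $\kappa_Nw_N(x,y)$, where $\kappa_N$ is a constant and
\[
w_N=\exp\Big(-\frac{|x+y|^2}{2(N-2)}\Big)\quad(r=1),\qquad
w_N=\prod_{i=1}^2\Big(1-\frac{\lambda_i}{N}\Big)_+^{(N-n-4)/2}e^{\lambda_i/2}\quad(r=2).
\]
\end{lem}

For $r=2$ this is a form of the classical density of a block of a uniformly distributed orthogonal matrix \cite[Chapter 7]{Eat89}. Appendix 1 contains a derivation.

\begin{proof}[Proof of Proposition \ref{prop:rough}]
Up to and including \eqref{eq:final}, all constants depend only on $n$. First,
\begin{equation}\label{eq:wbound}
0\le w_N\le1+C/N .
\end{equation}
This is clear for $r=1$. For $r=2$, the inequalities $\log(1-t)\le-t-t^2/2$ and $N-n-4\ge N/2$ bound the logarithm of each non-zero factor by $N^{-1}[(n+4)\lambda_i/2-\lambda_i^2/8]\le(n+4)^2/(2N)$.

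Let $P=-\frac12|x+y|^2$ for $r=1$, and $P=\frac{n+4}{2}\tr(M)-\frac14\tr(M^2)$ for $r=2$. In both cases there is a polynomial $u$ such that
\[
P=u(x)+u(y)-K(x,y),\qquad K(x,y)=\sum_{j=1}^r\frac{(x^\T y)^j}{j!}.
\]
With $\rho=2+|x|^2+|y|^2$ we have $P=\OO(\rho^2)$ and
\begin{equation}\label{eq:wexp}
w_N=1+\OO(\rho^2/N),\qquad w_N=1+P/N+\OO(\rho^4/N^2).
\end{equation}
Indeed, if $\rho^2\le N$, then $\lambda_i/N\le1/2$, and we exponentiate the expansion $\log w_N=P/N+\OO(\rho^3/N^2)$. If $\rho^2>N$, both estimates follow from \eqref{eq:wbound}. Integrating the first one gives $\kappa_N=1+\OO(N^{-1})$.

Let $g(z)=f(\Sigma^{1/2}z)-\E[f(X)]$ and $\sigma^2=\Var[f(X)]$. Let $Y,Y'$ be independent standard normal vectors, at which $K$ and $w_N$ are evaluated below. The polynomials $1$ and $y_i$, together with $y_iy_j$ $(i<j)$ and $(y_i^2-1)/\sqrt2$ when $r=2$, form an orthonormal basis of $\mathcal P_r$ for the law of $Y$. Expanding $K$ and \eqref{eq:Vrough} shows that
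\[
\E[g(Y)g(Y')K]=\sigma^2-V_r(f),
\]
both sides being the sum of the squared coefficients of $g$ along this basis. In particular $V_r(f)\in[0,\sigma^2]$ is the squared distance from $g$ to $\mathcal P_r$.

Since $\E[g(Y)]=0$, \eqref{eq:wexp} and the Cauchy--Schwarz inequality give
\begin{align*}
\E[g(Z(1))]&=\kappa_N\E[g(Y)(w_N-1)]=\OO(\sigma/N),\\
\E[g(Z(1))g(Z(2))]&=\kappa_N\E[g(Y)g(Y')w_N]=-[\sigma^2-V_r(f)]/N+\OO(\sigma^2/N^2).
\end{align*}
The $Z(k)$ are exchangeable, so
\begin{equation}\label{eq:final}
\begin{aligned}
N\Var(\tilde I_N^{(r)})&=\E[g(Z(1))^2]+(N-1)\E[g(Z(1))g(Z(2))]-N\E[g(Z(1))]^2\\
&=V_r(f)+\E[g(Y)^2(w_N-1)]+\OO(\sigma^2/N).
\end{aligned}
\end{equation}
The term $\E[g(Y)^2(w_N-1)]$ is at most $C\sigma^2/N$ by \eqref{eq:wbound}, and it tends to zero by dominated convergence. This proves the first two assertions. If $\E[|X|^4f(X)^2]<\infty$, the same term is $\OO(N^{-1})$ by \eqref{eq:wexp}, which proves the last assertion when $V_r(f)>0$. If $V_r(f)=0$, then $f$ agrees a.e.\ with an element of $\mathcal P_r$. Moment matching integrates such a function exactly, so both sides of \eqref{eq:main} vanish.
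\end{proof}

\section{Conclusions}

Both directions of Liu's characterization come from orthogonality. For a normal distribution, the polynomial $q$ subtracted by moment matching is orthogonal to $f-q$, and the asymptotic variance falls by $\Var[q(X)]$. For any other continuous density with finite second moments, there is an integrand for which $q$ is non-constant and orthogonal to $f$, and the asymptotic variance rises by at least $\Var[q(X)]$ (Theorem \ref{thm:main} and its proof). In the normal case the guarantee extends to all square integrable integrands, and the variance is at most $1+C/N$ times that of plain Monte Carlo, with $C$ independent of the integrand (Proposition \ref{prop:rough}).

\appendix
\section{Appendix 1}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Let $J$ be the $2\times2$ matrix of ones and $\Gamma=I-J/N$. For $r=1$, the pairs $(Z_i(1),Z_i(2))$, $1\le i\le n$, are independent centered normal vectors with covariance $\Gamma$. The formula follows from $\Gamma^{-1}=I+J/(N-2)$.

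Let $r=2$. Let $\mathbf X$ be the $N\times n$ matrix with rows $X(k)^\T$, let $\mathbf 1=(1,\dots,1)^\T\in\R^N$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The columns of $\mathbf U=N^{-1/2}\Pi\mathbf X\bar\Sigma^{-1/2}$ are orthonormal in $\mathbf 1^\perp$, and $Z(k)=\sqrt N\,\mathbf U^\T\Pi e_k$, where $e_k$ is the $k$-th coordinate vector. The Gram matrix of $\Pi e_1,\Pi e_2$ is $\Gamma$. Hence, as $n\times2$ matrices,
\[
(Z(1),Z(2))=\sqrt N\,\Xi\,\Gamma^{1/2},\qquad \Xi=(\xi,\eta)=\mathbf U^\T(a,b),
\]
for a fixed orthonormal pair $a,b$ in $\mathbf 1^\perp$. If $R$ is orthogonal and $R\mathbf 1=\mathbf 1$, then replacing $\mathbf X$ by $R\mathbf X$ preserves its law and turns $\mathbf U$ into $R\mathbf U$. So the law of $\Xi$ does not depend on the pair, and we may take $(a,b)$ uniformly distributed and independent of $\mathbf U$. Conditioning on $\mathbf U$, we see that $\xi,\eta$ are distributed as the first $n$ coordinates of a uniform orthonormal pair $a,b$ in $\R^{N-1}$.

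Recall that the first $n$ coordinates of a uniform unit vector in $\R^d$, $d>n$, have density proportional to $(1-|z|^2)^{(d-n-2)/2}$ on the unit ball. This applies to $\xi$ with $d=N-1$. Given $a$, the vector $b$ is uniform on the unit sphere of $a^\perp$, and the coordinate map $\Lambda:a^\perp\to\R^n$ satisfies $\Lambda\Lambda^\T=I-\xi\xi^\T$. Thus $\eta=(I-\xi\xi^\T)^{1/2}\zeta$, where, given $a$, the vector $\zeta$ has the above density with $d=N-2$. Including the Jacobian $(1-|\xi|^2)^{-1/2}$, the density of $(\xi,\eta)$ is proportional to the $(N-n-4)/2$-th power of
\[
(1-|\xi|^2)(1-|\zeta|^2)=(1-|\xi|^2)(1-|\eta|^2)-(\xi^\T\eta)^2=\det(I-\Xi^\T\Xi)
\]
where $I-\Xi^\T\Xi$ is positive definite, and it is zero elsewhere. The linear substitution $(x,y)=\sqrt N\,\Xi\,\Gamma^{1/2}$ gives $\Gamma^{1/2}(I-\Xi^\T\Xi)\Gamma^{1/2}=I-M/N$. It remains to divide by the standard normal density, which is proportional to $e^{-(\lambda_1+\lambda_2)/2}$.
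\end{proof}

\end{document}
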